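\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RB}{R_{\mathrm B}}
\newcommand{\RD}{R_{\mathrm D}}

\title{The Revenue Cost of Dominant Strategies\\ for Single-Minded Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider auctions for $N$ risk neutral buyers, each of whom wants one bundle of items and keeps both the bundle and its value private. Types are independent across buyers and have finite support, but their distributions are otherwise arbitrary. Abhishek and Hajek showed that a dominant-strategy auction is revenue optimal if larger bundles have higher values in the hazard rate order. We determine, up to a constant factor, the worst-case cost of dominant strategies without that assumption. For every prior and any number of items, an $\Omega(1/\log\log N)$ fraction of the optimal Bayesian revenue is earned by a randomized auction in which truthful bidding is dominant, in expectation over the seller's lottery. For some priors, every such auction earns only an $O(1/\log\log N)$ fraction. The guarantee is an existence result, and no claim is made about running time.
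\end{abstract}

\section{Introduction}
A seller has $S$ items and faces $N$ \emph{single-minded} buyers \cite{LOS}. Each buyer has a value for one bundle, and an allocation that misses any part of this bundle is worthless to him. If the bundles are public and the values are independent, Myerson's theory \cite{Myerson,Ledyard} yields an auction that is optimal among all Bayesian auctions and also makes truthful bidding a dominant strategy. If the bundles are private, a buyer can ask for more items than he needs in the hope of a better offer. A Bayesian auction must deter this on average over the rival bids. A dominant-strategy auction must deter it at every profile of rival bids.

Abhishek and Hajek \cite{AH} found a condition under which the stronger requirement is free. If a buyer's value increases with his bundle in the hazard rate order, a maximum weight independent set auction is optimal and has dominant strategies. They also gave an example in which this auction can be manipulated when the condition fails. Later work shows how complicated the optimum then becomes. For one buyer, nested bundles already call for lotteries \cite{FedEx}, and three partially ordered bundles can call for arbitrarily long menus \cite{DGSSW}. For two buyers, finding the optimal outcome at a single bid profile can require essentially the whole prior \cite{WZ}. An optimal auction can be written as a lottery over virtual welfare maximizers \cite{CDW12}, but this description does not supply dominant strategies. We therefore ask how much revenue dominant strategies can cost when the prior is unrestricted.

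In the standard one-dimensional model they cost nothing \cite{MV,GGKMS}. For additive buyers they can cost a positive amount \cite{Yao17,Yin}. The loss is at most a constant factor for several classes of complement-free buyers with independent item values \cite{Yao15,CDW16,CZ}. Those results do not cover single-minded buyers, whose items are perfect complements. For them, the familiar device of choosing one price from a geometric grid, as in \cite{BBM}, loses a factor $O(\log N)$. We know of no published bound below this one, and of no published unbounded gap for single-minded buyers.

This paper shows that the worst-case factor is $\Theta(\log\log N)$, for independent priors with finite support and for auctions that may use lotteries. Proposition~\ref{prop:upper} gives the upper bound. It does not depend on the number of items, the number of possible bundles, or the range of the values. Proposition~\ref{prop:lower} gives a matching lower bound against every dominant-strategy auction, deterministic or randomized. Thus the exact equivalence of \cite{AH} can fail by an arbitrarily large factor, although that factor is exponentially smaller than the single-price bound.

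The upper bound comes from a dichotomy. We build a monotone rule that reproduces a prescribed distribution of winning bundles, and run it in the presence of many simulated low bids. If the low bids lose, the real winners are pivotal and can be charged. If the low bids win, then many copies of the market can share the same winning probabilities, which consequently depend little on the rival bids in any one copy. In that case a VCG auction over the Bayesian menu collects the revenue.

Several tools are borrowed. Realizing a distribution by random priority orders is the idea behind Border's theorem \cite{Border}; we apply it to whole allocations. Simulated bidders are used to preserve a distribution of outcomes in \cite{HKM}. The coupling in Lemma~\ref{lem:repair} is Marton's \cite{Marton}. VCG over lotteries follows \cite{DD}, and discounting a menu to protect revenue is an idea attributed to Nisan in \cite{CHK}. Our lower bound uses virtual values of the kind developed in \cite{CDW16}, chosen separately for each profile of rival bids.

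Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} presents the auctions and the two bounds. Section~\ref{sec:disc} comments on their scope, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Model and Notation}\label{sec:model}
There are $N\ge2$ buyers. Buyer $n$ has a finite set $T_n$ of types. A type $t$ has a bundle $b(t)$, a value $v(t)\ge0$ and a probability $p(t)>0$. The realized types $Y=(Y_1,\dots,Y_N)$ are independent. Let $T$ be the disjoint union of the sets $T_n$, so that a type identifies its buyer. A \emph{packing} is a set of types that belong to distinct buyers and have pairwise disjoint bundles.

An \emph{allocation rule} maps each profile $y$ of reports to a lottery over packings contained in $\{y_1,\dots,y_N\}$. Under it, buyer $n$ receives his reported bundle with probability $Q_n(y)$. An auction also specifies his expected payment $M_n(y)$. If his true type is $t$, his payoff is
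\[
\sigma_n(y;t)=Q_n(y)\ind{b(t)\subseteq b(y_n)}v(t)-M_n(y).
\]
For $t\in T_n$, write $q(t)=\E Q_n(t,Y_{-n})$ and $m(t)=\E M_n(t,Y_{-n})$. We compare two sets of constraints.
\begin{enumerate}
\item \emph{Bayesian auctions.} For all $n$ and $t,t'\in T_n$,
\begin{equation}\label{eq:bic}
u(t):=q(t)v(t)-m(t)\ \ge\ \max\big\{0,\ q(t')\ind{b(t)\subseteq b(t')}v(t)-m(t')\big\}.
\end{equation}
\item \emph{Dominant-strategy auctions.} For all $n$, $t,t'\in T_n$ and $y_{-n}$,
\[
\sigma_n(t,y_{-n};t)\ \ge\ \max\{0,\ \sigma_n(t',y_{-n};t)\}.
\]
\end{enumerate}
Let $\RB$ and $\RD$ be the largest expected revenues in the two classes. Then $\RD\le\RB$, and $\RB$ is the value of the optimal auction problem of \cite{AH}. We write $z^+=\max\{z,0\}$, and apply this notation and products such as $pq$ to vectors coordinatewise. The following parameters are used throughout:
\[
\lambda=\ln(2eN^3)>3.7,\qquad \Lambda=\lceil\lambda^3\rceil,\qquad w=\lceil\log_2(36\lambda^7)\rceil,\qquad \Gamma=2^w .
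\]
Note that $w=O(\log\log N)$.

\section{Bayesian and Dominant-Strategy Revenue}\label{sec:main}
We first show that interim winning probabilities can be approximately delivered profile by profile. We then turn this into a revenue guarantee, and finally construct an instance that matches the guarantee. If $\RD=0$, all values vanish and $\RB=0$. In Sections~\ref{sec:expost} and~\ref{sec:upper} we therefore scale the values so that $\RD=1$.

\subsection{Delivering interim probabilities ex post}\label{sec:expost}
Divide the powers of two in $[1/N,2N^2]$ into $w$ \emph{grids} according to their exponent modulo $w$. A nonempty grid consists of prices $r_1>\dots>r_J$ with $r_{j+1}=r_j/\Gamma$ and $J\le\lambda$. Put $r_{J+1}=0$. The \emph{level} of a type $t$ is the least $j$ with $v(t)\ge r_j$, and its rounded value is $r(t)=r_j$.

\begin{proposition}\label{prop:expost}
Suppose $\RD=1$, and fix a nonempty grid. For any allocation rule with interim probabilities $q$, there is an allocation rule $Q^*$ such that
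\[
\E\sum_{n=1}^N r(Y_n)\big(e^{-2}q(Y_n)-Q^*_n(Y)\big)^+\le4 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

In words, each buyer can be given a constant multiple of his \emph{interim} probability at the \emph{realized} profile, apart from a shortfall worth $O(\RD)$. The rule $Q^*$ need not be truthful.

The proof uses the list rule of Algorithm~\ref{alg:list}. Its input is a finite collection of \emph{bids}. A bid consists of a buyer, a bundle, a level and a rank for breaking ties, and one buyer may have several bids. The rule is built from the law $\mu$ of a random packing $O=O_1\cup\dots\cup O_J$, where $O_j$ is the part of level $j$. We call the members of $O$ \emph{slots}. A bid \emph{can fill} a slot $s$ of level $j$ if it belongs to the same buyer, its bundle is contained in $b(s)$, and its level is at most $j$. For each $j$ and each possible value $h$ of $O_{<j}=O_1\cup\dots\cup O_{j-1}$, a \emph{list} is an ordering of the support of $\mu(O_j=\cdot\mid O_{<j}=h)$. For the laws we use, every list contains the empty set.

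\begin{algorithm}[ht]
\caption{List rule}\label{alg:list}
Draw all lists independently of the bids. Then, for $j=1,\dots,J$:
\begin{enumerate}
\item Let $O_j$ be the first set on the list for $(j,O_{<j})$ all of whose slots can be filled.
\item Give each slot of $O_j$ to the highest ranked bid that can fill it. These bids win.
\end{enumerate}
\end{algorithm}

Because $O$ is a packing, the winning bids belong to distinct buyers and have disjoint bundles. The lists will be drawn so that $O$ has law exactly $\mu$. The rule also turns out to be monotone in both bundle and value, so it can be run with threshold payments. Its revenue is then at most $\RD$, and this is what limits the shortfall in Proposition~\ref{prop:expost}.

\subsection{The upper bound}\label{sec:upper}
Let $(q,m)$ be the interim rules of an optimal Bayesian auction. We have $m\ge0$. Otherwise, raise all payments of some buyer by a constant until his smallest interim payment is zero; this preserves \eqref{eq:bic} and increases revenue. We view a type $t$ as an \emph{option}, namely the bundle $b(t)$ with probability $q(t)$ at price $m(t)$. Put $\theta=1/(e^2w)$.

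Algorithm~\ref{alg:menu} sells scaled and discounted options. An \emph{outcome} assigns to each buyer an option $t_n\in T_n$ and a fraction $f_n\in[0,1]$. It also specifies a lottery over packings in $\{t_1,\dots,t_N\}$ that selects $t_n$ with probability $f_n\theta q(t_n)$. The set of outcomes is compact and does not depend on the reports.

\begin{algorithm}[ht]
\caption{Menu auction}\label{alg:menu}
Given reports $y$:
\begin{enumerate}
\item Choose an outcome maximizing $\Psi=\sum_n\Psi_n$, where
\[
\Psi_n=f_n\theta\big[q(t_n)\ind{b(y_n)\subseteq b(t_n)}v(y_n)-m(t_n)/2\big].
\]
\item Run its lottery. Buyer $n$ receives $b(y_n)$ if $t_n$ is selected and $b(y_n)\subseteq b(t_n)$.
\item Charge buyer $n$ the amount $f_n\theta m(t_n)/2$, plus the difference between the maximum of $\Psi-\Psi_n$ over all outcomes and its value at the chosen outcome.
\end{enumerate}
\end{algorithm}

A truthful buyer has payoff $\max\Psi-\max(\Psi-\Psi_n)$. This is nonnegative because $f_n$ can be set to zero, and the usual VCG argument shows that no other report does better. So the menu auction is a dominant-strategy auction.

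\begin{proposition}\label{prop:upper}
For any number of items and any independent priors with finite support,
\[
\RB\le300\,w\,\RD=O(\log\log N)\,\RD .
\]
\end{proposition}
\begin{proof}
Call a type \emph{moderate} if its value is at most $2N^2$. Posting the price $2N^2$ to buyer $n$ alone shows that $Y_n$ fails to be moderate with probability at most $1/(2N^2)$.

We first bound the payments of the types that are not moderate. Consider offering buyer $n$ only his options with $m(t)\ge2N$. He buys a favorite one if it gives him a nonnegative payoff, and resolves ties in favor of the option of his own type. Since $\RD=1$, he buys with probability at most $1/(2N)$. Now make this offer to each buyer exactly when no other buyer's report would lead to a purchase. At most one buyer buys, and truthful bidding is dominant. The revenue is at least $\frac12\sum_n\E[m(Y_n)\ind{m(Y_n)\ge2N}]$, so this sum is at most $2$. Hence
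\begin{equation}\label{eq:tail}
\sum_n\E\big[m(Y_n)\ind{Y_n\text{ not moderate}}\big]\le2+N\cdot\frac{2N}{2N^2}=3 .
\end{equation}

Apply Proposition~\ref{prop:expost} to $q$ for each grid, using the rule that serves nobody for an empty grid. Let $\bar Q$ be the average of the $w$ resulting rules. Every type with value in $[2/N,2N^2]$ satisfies $v(t)\le2r(t)$ for one of the grids. For that grid, $(\theta q-\bar Q_n)^+\le w^{-1}(e^{-2}q-Q^*_n)^+$. Values below $2/N$ contribute at most $2\theta$ to the following sum, so
\begin{equation}\label{eq:short}
\E\sum_n\ind{Y_n\text{ moderate}}\,v(Y_n)\big(\theta q(Y_n)-\bar Q_n(Y)\big)^+\le w\cdot\frac{2\cdot4}{w}+2\theta\le9 .
\end{equation}

Let $\mathrm{Rev}(y)\ge0$ be the revenue of the menu auction at $y$. At the chosen outcome, \eqref{eq:bic} gives $\Psi_n\le\theta u(y_n)+f_n\theta m(t_n)/2$. Therefore
\[
\max\Psi\le\theta\sum_nu(y_n)+\mathrm{Rev}(y).
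\]
Another outcome has $t_n=y_n$ and winning probabilities $\min\{\theta q(y_n),\bar Q_n(y)\}$, with $f_n=1$ when $q(y_n)=0$. Evaluating $\Psi$ there gives
\[
\max\Psi\ge\theta\sum_n\big(u(y_n)+m(y_n)/2\big)-\sum_nv(y_n)\big(\theta q(y_n)-\bar Q_n(y)\big)^+ .
\]
Combine the last two inequalities, and take the expectation over profiles in which all types are moderate. The rivals of any buyer are all moderate with probability at least $1/2$. By \eqref{eq:tail} and \eqref{eq:short},
\[
1=\RD\ge\E\,\mathrm{Rev}(Y)\ge\frac\theta4(\RB-3)-9 .
\]
Thus $\RB\le40e^2w+3\le300w$.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}
Our instance is a tree of markets. The buyers of a market can be screened by the size of their bundles as long as a certain string, the \emph{position} of the market, is unpredictable to them. A winner in an earlier market forces the position to be a function of his private type. A Bayesian auction loses nothing from this, since the later buyers do not know that type. A dominant-strategy auction must treat the type as known.

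Fix an integer $d\ge1$. Let $G=\{0,1\}^d$ with bitwise addition $\oplus$, and put $D=16^d$ and $K=2d^3D^2$.

\paragraph{Markets.} A \emph{market} is a string $a$ over $\{1,\dots,K\}$ of length $|a|<d$. Its \emph{ancestors} are its proper prefixes. Market $a$ has $K$ \emph{groups}, named by the strings $a1,\dots,aK$, and each group has $D$ \emph{seats}. Let $I(a)$ be the set of seats in the groups whose names are nonempty prefixes of $a$, including $a$ itself. These $|a|D$ seats lie in ancestors of $a$.

Market $a$ has a position $z_a\in G$. For each $i\in I(a)$ it also has an \emph{offset} $\beta_{a,i}\in G$ and a \emph{register} $\rho_{a,i}\in G$. The bits of all these strings are variables whose values the seller chooses. The \emph{state} of $a$ is its position together with its offsets. A \emph{node} is a binary string $\gamma$ of length at most $d$. For $\beta\in G^{I(a)}$, let $C_a(\beta,\gamma)$ be the requirement that
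\[
\text{the offsets of $a$ equal $\beta$, and $z_a$ and all $\rho_{a,i}\oplus\beta_i$ ($i\in I(a)$) begin with $\gamma$.}
\]
This requirement prescribes the values of certain bits.

\paragraph{Buyers.} There is one buyer for each choice of a seat $i$ in a market $a$, a state for every ancestor of $a$, and an offset vector $\beta$ for $a$. These data are public. His private type consists of a node $\gamma$ and of \emph{labels} $\xi^c\in G$ for $|a|<c<d$, all independent. Labels are uniform. The empty node has probability $\kappa$, and each node of length $\ell\ge1$ has probability $\kappa2^{\ell-1}$. Thus $1/\kappa=1+\frac23(4^d-1)\le4^d$. His value is
\[
K^{-|a|-1}\omega(\gamma),\qquad\text{where }\ \omega(\gamma)=\frac{2^{-|\gamma|}}{\kappa D}.
\]
He makes three demands, which concern disjoint sets of bits:
\begin{enumerate}[(i)]
\item $C_{a'}(\beta',z')$ for each ancestor $a'$, where $(z',\beta')$ is the state he specifies for $a'$;
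\item $C_a(\beta,\gamma)$;
\item $\rho_{a',i}=\xi^{|a'|}$ for every market $a'$ with $i\in I(a')$.
\end{enumerate}

\paragraph{Items.} There is an item for each seat, and an item $(k,i,i')$ for each bit $k$ and each ordered pair of distinct seats. A buyer at seat $i$ needs the item of that seat. If he demands that bit $k$ be $0$, he needs all items $(k,i,i')$. If he demands that it be $1$, he needs all items $(k,i',i)$.

Buyers at different seats then conflict exactly when they make opposite demands on some bit. Distinct buyers at the same seat always conflict, and they always make opposite demands. So types of distinct buyers form a packing exactly when one assignment of the bits meets all their demands. For one buyer, the bundle of $(\gamma,\xi)$ is contained in that of $(\gamma',\xi')$ exactly when $\gamma$ is a prefix of $\gamma'$ and $\xi=\xi'$.

\begin{proposition}\label{prop:lower}
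In this instance, $\log\log N=O(d)$, $\log S=O(d^2)$, and
\[
\RB\ge d^2/4,\qquad\RD\le8d .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Adding buyers of value zero changes neither revenue. Together, Propositions~\ref{prop:upper} and~\ref{prop:lower} therefore show that, as $N\to\infty$,
\[
\boxed{\ \sup\ \RB/\RD=\Theta(\log\log N),\ }
\]
where the supremum is over all item sets and all independent, finitely supported priors for $N$ single-minded buyers with $\RD>0$.

\section{Discussion}\label{sec:disc}
We record what the two bounds do and do not cover.
\begin{enumerate}[(a)]
\item \textbf{Other feasibility constraints}: The proof of Proposition~\ref{prop:upper} uses three properties of packings. Any single type is feasible, a winner can be removed, and a winner's bundle can be replaced by a smaller one. The bound therefore holds for any partially ordered set of needs and any constraint with these properties. Examples are items in several copies, knapsack auctions with private sizes, and scheduling with private deadlines.

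\item \textbf{Full support and participation}: In \cite{AH}, every combination of a buyer's bundles and values has positive probability. The lower bound extends to that case. Mix each prior with weight $\varepsilon$ of the uniform distribution on all such combinations, including the value zero. The labels remain uniform and independent of nodes and values. Hence the Bayesian auction of Appendix~\ref{app:B}, offered as a menu that a buyer may decline, keeps a $1-\varepsilon$ fraction of its revenue. The bound on $\RD$ changes by an amount that vanishes with $\varepsilon$.

The perturbed bound also holds if dominant-strategy auctions need only satisfy interim participation. A type of value zero has the lowest payoff at every profile of rival bids. Charging that payoff as a fee to all types restores ex post participation without lowering expected revenue.

\item \textbf{Randomization and computation}: The list rule gives an auction that is truthful for every realization of the seller's coins. The menu auction is truthful only in expectation over its lottery. Proposition~\ref{prop:upper} thus makes no claim about deterministic auctions, while Proposition~\ref{prop:lower} applies to them as well. The lists may be exponentially long, and we give no efficient implementation.

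\item \textbf{Dependence on the number of items}: Proposition~\ref{prop:lower} gives a gap of $\Omega(\sqrt{\log S})$ when the number of buyers is unrestricted. We do not determine the exact order of the gap as a function of $S$ alone.
\end{enumerate}

\section{Conclusions}\label{sec:conclusions}\label{sec:concl}
For single-minded buyers with independent, finitely supported types, the hazard rate order makes dominant strategies free. Without it, their worst-case cost is a factor $\Theta(\log\log N)$ when lotteries are allowed. Constant-factor guarantees must therefore restrict the priors or the pattern of conflicts among bundles. The upper bound rests on a statement about feasibility: on a sparse grid of values, a constant multiple of any interim allocation rule can be delivered ex post, except for a shortfall on the order of the optimal dominant-strategy revenue.

\appendix
\section{Proof of Proposition \ref{prop:expost}}\label{app:A}
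Fix the grid, and write $\|x\|=\sum_tr(t)|x(t)|$ for $x\in\mathbb R^T$.

We work in an auxiliary \emph{Poisson market} $Z$. It contains independent $\mathrm{Poisson}(p(t))$ numbers of points of the types $t\in T$. Its parts $Z_j$ of level $j$ are independent, which is the reason for introducing it. In set operations we identify $Z$ with the set of types that occur in it.

A Poisson market can be obtained by \emph{planting} a profile $y$. Draw an independent $\mathrm{Poisson}(1)$ count for each buyer $n$. If the count is one, his only point is $y_n$, and we say that he is planted. Otherwise, draw that many points from his prior. Planting $Y$ yields the law of $Z$, and each buyer is planted with probability $1/e$.

A \emph{plan} is a joint law of $Z$ and a packing $O\subseteq Z$ of types of level at most $J$. Its \emph{load} is $x(t)=\Prob[t\in O]$. The set $\mathcal P$ of loads is compact. It contains the vector $x^0$ that equals $pq/e$ on levels at most $J$ and zero elsewhere. To see this, plant $Y$, run the given allocation rule on $Y$, and keep the planted winners of level at most $J$.

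\begin{lemma}\label{lem:count}
In any plan, $\E|O_{\le j}|\le1/r_j$ for all $j\le J$. In particular, every load satisfies $\|x\|\le J$.
\end{lemma}
\begin{proof}
For a set of types, let $f$ be the size of the largest packing it contains among levels at most $j$. Post the price $r_j$ and serve a largest feasible set of those who accept, breaking ties by a fixed order on sets of buyers. A winner still wins if he shrinks his bundle, so truthful bidding is dominant. Hence $\E f(Y)\le1/r_j$.

Fix the points of all buyers but $n$. Let $f_0$ and $f_t$ be the values of $f$ when $n$ has no point and when he has the single point $t$. A packing uses at most one of his points. So giving him his Poisson points yields an expectation of at most $f_0+\sum_{t\in T_n}p(t)(f_t-f_0)$. This is the expectation when he has one point drawn from his prior. Replacing the buyers one at a time gives $\E f(Z)\le\E f(Y)$.
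\end{proof}

The next lemma removes the dependence between a market and a small set of its points.

\begin{lemma}\label{lem:repair}
Let $Z$ be a Poisson market restricted to some levels, and let $U$ be a finite-valued random variable independent of $Z$. Let $F\subseteq O\subseteq Z$ be random sets with $\E|F|\le1/r_i$ for some $i\le J$. Let $a:T\to[0,\infty)$. On an extended probability space there is a copy $Z'$ of $Z$, independent of $(U,F)$, such that
\[
\E\sum_{t\in O\setminus(F\cup Z')}a(t)\le\Big(\frac{2\lambda}{r_i}\,\E\sum_{t\in O\setminus F}a(t)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Condition on $U$ and on $F=f$. Let $P$ be the conditional law of $Z\setminus f$. Let $P_0$ be its unconditional law, a product measure with one binary coordinate for each type outside $f$. Since $F=f$ implies $f\subseteq Z$,
\[
\frac{P}{P_0}\le\frac{\prod_{t\in f}p(t)}{\Prob[F=f\mid U]}.
\]
Put $\eta=1/(r_iN)\le1$. We have $\sum_f\prod_{t\in f}(\eta p(t))\le e^{\eta N}$. Jensen's inequality therefore bounds the average relative entropy:
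\begin{equation}\label{eq:kl}
\E\,\KL(P\|P_0)\le\eta N+\E|F|\ln(1/\eta)\le\frac{1+\ln(r_iN)}{r_i}\le\frac\lambda{r_i}.
\end{equation}

Order the coordinates outside $f$. Let $\zeta_t$ be the $P_0$-probability of the realized value of coordinate $t$, divided by its $P$-probability given the earlier coordinates. Using fresh randomness, copy this coordinate into $Z'$ with probability $\min\{1,\zeta_t\}$. Otherwise, draw it from the normalized positive part of the difference between the $P_0$-marginal and the conditional $P$-marginal. Each new coordinate then has its $P_0$-marginal given the earlier new coordinates. Draw the coordinates in $f$ afresh. Conditionally on $(U,F)$, the set $Z'$ has the unconditional law of $Z$.

Given $(U,F,Z,O)$, a coordinate $t\notin F$ changes with probability at most $(1-\zeta_t)^+$. We have $\frac12((1-\zeta)^+)^2\le\zeta-1-\ln\zeta$ and $\E_P\zeta_t\le1$. By the chain rule,
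\[
\sum_{t\notin f}\E_P\big((1-\zeta_t)^+\big)^2\le2\sum_{t\notin f}\E_P[-\ln\zeta_t]=2\KL(P\|P_0).
\]
The claim follows from \eqref{eq:kl} and the Cauchy--Schwarz inequality.
\end{proof}

Call a plan \emph{sequential} if the sets $O_1,\dots,O_J$ are drawn in turn, each from a law that depends only on $O_{<j}$ and $Z_j$.

\begin{lemma}\label{lem:seq}
For every $x\in\mathcal P$, some sequential plan has a load $x'\le x$ with $\|x-x'\|\le J\sqrt{2\lambda/\Gamma}$.
\end{lemma}
\begin{proof}
Let $(Z,O)$ have load $x$. For each $j\ge2$, apply Lemma~\ref{lem:repair} with constant $U$, $F=O_{<j}$, $i=j-1$, and $a$ equal to $r_j$ on level $j$ and zero elsewhere. By Lemma~\ref{lem:count}, this gives a copy $Z'_j$ of $Z_j$, independent of $O_{<j}$, with
\[
r_j\,\E|O_j\setminus Z'_j|\le\sqrt{2\lambda/\Gamma}.
\]
Put $Z'_1=Z_1$. In a fresh market $\tilde Z$, draw $\tilde O_j$ from the conditional law of $O_j$ given $(O_{<j},Z'_j)=(\tilde O_{<j},\tilde Z_j)$. By induction, $(\tilde O_{\le j},\tilde Z_j)$ has the law of $(O_{\le j},Z'_j)$. So the sets $O'_j=\tilde O_j\cap\tilde Z_j$ form a plan with the required load.

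In this plan $\tilde Z_j$ is independent of $O'_{<j}$. Redrawing each $O'_j$ from its conditional law given $(O'_{<j},\tilde Z_j)$ makes the plan sequential and preserves the law of $O'$.
\end{proof}

We now choose the plan that the list rule will imitate. Let $x\in\mathcal P$ maximize $\|x\|-\lambda\|(x^0-x)^+\|$. Comparison with $x^0$, together with Lemma~\ref{lem:count}, gives
\begin{equation}\label{eq:ext1}
\|(x^0-x)^+\|\le J/\lambda\le1 .
\end{equation}
Comparison with an arbitrary $x''\in\mathcal P$ gives
\begin{equation}\label{eq:ext2}
\|(x''-x)^+\|\le(\lambda+1)\|(x-x'')^+\| .
\end{equation}
Take the sequential plan of Lemma~\ref{lem:seq}, with load $x'$, and let $\mu$ be the law of its packing. Whatever $O_{<j}$ is, $Z_j$ is empty with positive probability. So every list for $\mu$ contains the empty set.

For a type $t$ of level $j$, let $t^\downarrow$ be the bid with the same buyer and bundle and with level $\min\{j+1,J+1\}$. The \emph{enlarged market} is formed from independent Poisson markets $Z,Z^1,\dots,Z^\Lambda$. A point $t$ of $Z$ bids at its own level, and a point $t$ of any $Z^k$ submits $t^\downarrow$. All ranks are independent and uniform on $[0,1]$.

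\begin{lemma}\label{lem:lists}
The lists can be drawn so that, in the enlarged market, the output $O$ of the list rule has law $\mu$.
\end{lemma}
\begin{proof}
Suppose the lists before stage $j$ have been specified, and condition on $O_{<j}=h$. The earlier stages ignore $Z_j$, so it still has its original law. Draw a set from the sequential plan, given $(h,Z_j)$. This set has law $\mu(\cdot\mid h)$, and all its slots can be filled, by points of $Z_j$ itself.

Each list for $(j,h)$ induces a law for $O_j$. Suppose $\mu(\cdot\mid h)$ is outside the convex hull of these laws. Then some function on its support has a larger mean under $\mu(\cdot\mid h)$ than under any list. But the list sorted by decreasing value of this function always picks a best fillable set. It therefore does at least as well as the set drawn above, a contradiction. So a random list induces $\mu(\cdot\mid h)$.
\end{proof}

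\begin{lemma}\label{lem:mono}
Fix the lists and ranks. Deleting a losing bid changes neither $O$ nor the winners. A winning bid still wins if its bundle shrinks or its level decreases.
\end{lemma}
\begin{proof}
Delete a losing bid. At each stage the chosen set keeps its winners, and the sets before it remain unfillable. This proves the first claim.

For the second, suppose the improved bid loses. The run is then the same as without it. So at no stage does it make an earlier set fillable, or outrank the winner of a slot that it can fill. The original bid can fill only a subset of the same slots. By induction over the stages, it loses too.
\end{proof}

Let $\alpha(t)$ be the probability that one extra bid $t$, with a fresh rank, wins when added to the enlarged market. Let $c(t)\le\alpha(t)$ be the same probability for $t^\downarrow$. A Poisson count with mean $p$ satisfies $k\,\Prob[k]=p\,\Prob[k-1]$. Hence the expected number of winning points of type $t$ is $p(t)\alpha(t)$ in $Z$, and $p(t)c(t)$ in each $Z^k$. The winners from any one of these markets form a plan.

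\begin{lemma}\label{lem:pay}
$\|pc\|\ge\|x'\|-e-J(\Lambda+1)/\Gamma$.
\end{lemma}
\begin{proof}
A slot of level $j$ is filled either by a point of $Z_j$, or by a point whose type has level at most $j-1$. By Lemma~\ref{lem:count}, at most $(\Lambda+1)/r_{j-1}$ points of the second kind win in expectation, and none when $j=1$. Since $O$ has load $x'$,
\[
\|p\alpha\|\ge\|x'\|-J(\Lambda+1)/\Gamma .
\]

It remains to show that $\|p(\alpha-c)\|\le e$. Consider this auction for the real buyers. Plant the reports to form $Z$, and simulate the rest of the enlarged market. For each planted buyer $n$, draw a fresh Poisson sample $C_n$ of his types. Serve him if his bid wins when $C_n$, and no other such sample, is added to $Z$. In that event all his other bids lose. By Lemma~\ref{lem:mono} he then also wins without $C_n$, so the allocation is feasible.

Charge a served buyer the lowest grid price at whose level he would still be served. By Lemma~\ref{lem:mono}, he is served exactly when his reported value reaches this threshold, and the threshold does not fall when his reported bundle grows. Truthful bidding is therefore dominant.

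Given that $n$ is planted with type $t$, the other bids together with $C_n$ have the law of the enlarged market. So he pays $r(t)$ with probability $\alpha(t)-c(t)$. The revenue is thus at least $\|p(\alpha-c)\|/e$, and it is at most $\RD=1$.
\end{proof}

Lemma~\ref{lem:pay} says that the low bids win enough in total. We next show that they cannot do so by favoring types outside the load $x$. Any such service could be added to the plan, contrary to the choice of $x$.

\begin{lemma}\label{lem:aug}
For each $i\le J$ there is an $x''\in\mathcal P$ with $x''\ge pc$ on level $i$ and $\|(x'-x'')^+\|\le3\sqrt{\lambda/\Gamma}$.
\end{lemma}
\begin{proof}
On level $J$ we have $c=0$, so assume $i<J$. Let $A$ be the set of types of level $i$ with $p(t)c(t)>x'(t)$. In the enlarged market, let $W$ be the restriction of $Z^1$ to $A$. Let $H\subseteq W$ be its winners, and let $F\subseteq O_{>i}$ be the slots they fill. The bids of $W$ have level $i+1$, so $W$ is independent of $O_{\le i}$. Lemma~\ref{lem:count} gives $\E|F|=\E|H|\le1/r_i$.

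We rebuild these variables on a new probability space, in three steps.
\begin{enumerate}
\item Draw $(Z,O)$ from the sequential plan, so that $O$ again has law $\mu$. Draw $F$ from its conditional law given $O$.
\item The variable $U=(Z_{\le i},O_{\le i})$ is independent of $Z_{>i}$. Apply Lemma~\ref{lem:repair} to $F\subseteq O_{>i}\subseteq Z_{>i}$ with $a=r$. Since $\E\sum_{t\in O_{>i}}r(t)^2\le\sum_{j>i}r_j\le2r_i/\Gamma$, we obtain a copy $Z'$ of $Z_{>i}$, independent of $(U,F)$, with
\[
\E\sum_{t\in O_{>i}\setminus(F\cup Z')}r(t)\le2\sqrt{\lambda/\Gamma}.
\]
\item Using fresh randomness, draw $(W,H)$ from its conditional law given $(O_{\le i},F)$.
\end{enumerate}
The tuple $(O_{\le i},F,W,H)$ has its original law, so $W$ is independent of $O_{\le i}$. Given $O_{\le i}$, the market $Z_{\le i}$ is independent of $(O_{>i},F)$, because the plan is sequential. It is therefore conditionally independent of $W$ as well. Thus $W$ is independent of $U$. By steps 2 and 3, $Z'$ is independent of $(U,W)$. It follows that $(Z_{\le i}\setminus A)\cup W\cup Z'$ is a Poisson market.

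This market contains
\[
(O_{\le i}\setminus A)\ \cup\ H\ \cup\ \big((O_{>i}\setminus F)\cap Z'\big).
\]
That set is a packing, since each member of $H$ replaces a slot of $F$ with the same buyer and a bundle containing its own. Its load $x''$ equals $\max\{x',pc\}$ on level $i$ and $x'$ on earlier levels. On later levels it loses at most
\[
r_{i+1}\E|F|+2\sqrt{\lambda/\Gamma}\le1/\Gamma+2\sqrt{\lambda/\Gamma}\le3\sqrt{\lambda/\Gamma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:close}
$\|(x^0-pc)^+\|\le5$.
\end{lemma}
\begin{proof}
Put $\delta=J\sqrt{2\lambda/\Gamma}+3\sqrt{\lambda/\Gamma}$. Our parameters give $\delta\le0.4/\lambda^2$. Each load from Lemma~\ref{lem:aug} satisfies $\|(x-x'')^+\|\le\delta$. Applying \eqref{eq:ext2} and summing over the levels gives $\|(pc-x)^+\|\le J(\lambda+1)\delta$. By Lemmas~\ref{lem:seq} and~\ref{lem:pay},
\[
\|(x-pc)^+\|=\|x\|-\|pc\|+\|(pc-x)^+\|\le e+\frac{J(\Lambda+1)}\Gamma+(1+\lambda+\lambda^2)\delta\le e+1 .
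\]
Now add \eqref{eq:ext1}.
\end{proof}

We can now construct $Q^*$. Generate each $Z^k$ by planting an independent profile $Y^k$. For each buyer $n$, draw a fresh Poisson sample $C_n$ of his types. Let $\mathcal E_n$ be the event that $n$ is planted in $Z^1$ and that his bid there wins when $C_n$ is added to $Z^1$. As in Lemma~\ref{lem:pay}, the types $Y^1_n$ for which $\mathcal E_n$ occurs form a packing. So
\[
Q^*_n(y)=\Prob[\mathcal E_n\mid Y^1=y]
\]
defines an allocation rule.

Fix $t\in T_n$ and condition on $Y^1_n=t$. The function $g(y_{-n})=Q^*_n(t,y_{-n})$ has mean $\bar g=c(t)/e$. Suppose $\bar g\ge e^{-\lambda}$. Given $\mathcal E_n$, the joint law of $Y^1_{-n},\dots,Y^\Lambda_{-n}$ has relative entropy at most $\ln(1/\bar g)\le\lambda$ with respect to their prior. This law is exchangeable, since the rivals' bids from $Z^1,\dots,Z^\Lambda$ are treated alike.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals \cite{BLM}. So the conditional law of $Y^1_{-n}$, which has density $g/\bar g$, has relative entropy at most $\lambda/\Lambda$. Pinsker's inequality gives
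\[
\E\big(\bar g-g(Y_{-n})\big)^+\le\bar g\sqrt{\lambda/(2\Lambda)}\le\bar g/\lambda .
\]
After weighting by $p(t)r(t)$, these types contribute at most $\|pc\|/\lambda\le1$. The types with $\bar g<e^{-\lambda}$ contribute at most $N\cdot2N^2e^{-\lambda}=1/e$. Finally, Lemma~\ref{lem:close} gives
\[
\E\sum_nr(Y_n)\big(e^{-2}q(Y_n)-Q^*_n(Y)\big)^+\le\frac1e\|(x^0-pc)^+\|+1+\frac1e\le1+\frac6e<4 .
\]
This proves Proposition~\ref{prop:expost}.

\section{Proof of Proposition \ref{prop:lower}}\label{app:B}
A market has at most $2^{d^2D}$ states. So there are at most $2^{d^3D}$ ways to choose the states of a market and its ancestors. The numbers of seats and of bits are both $2^{O(d^2)}$. The bounds on $N$ and $S$ follow.

Once the states of a market $a$ and its ancestors are given, exactly one buyer at each seat of $a$ has public data agreeing with them. We call him \emph{selected}. For a group $g$ of $a$, let $V_g$ be the sum of $\omega(\gamma)$ over its selected buyers whose node is a prefix of $z_a$. Let $V^0_g$ be the part of this sum due to the empty node. Put $\tau=1+d/2$. For states fixed in advance,
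\begin{equation}\label{eq:mom}
\E V_g=\tau,\qquad\E V^0_g=1,\qquad0\le V_g^0\le V_g\le4^d,\qquad\operatorname{Var}V_g\le\frac1{\kappa^2D}\le1 .
\end{equation}

\begin{lemma}
$\RB\ge d^2/4$.
\end{lemma}
\begin{proof}
Draw all positions independently and uniformly. Process the markets in order of length. In market $a$, for each $i\in I(a)$, set $\rho_{a,i}$ to the label $\xi^{|a|}$ reported by the selected buyer at seat $i$, and set $\beta_{a,i}=\rho_{a,i}\oplus z_a$. Serve each selected buyer of $a$ whose reported node is a prefix of $z_a$, and charge him half his reported value. All demands of the winners are met.

Consider a buyer in market $a$, and suppose the others are truthful. The states of the ancestors of $a$ depend only on their positions and on labels $\xi^c$ with $c<|a|$. Given those states, the labels that fill the registers of $a$ are uniform and independent. So the offsets of $a$ are uniform and independent of $z_a$. None of this depends on the buyer's report. A report with a node of length $\ell$ therefore wins with probability $s2^{-\ell}$, where $s$ is the probability that he is selected.

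If his node has length $\ell$ and his value is $v$, truthful bidding gives him $s2^{-\ell}v/2$. A strictly larger bundle wins with probability at most $s2^{-\ell-1}$, so it gives him no more. A bundle not containing his own gives him at most zero. Thus \eqref{eq:bic} holds.

The states are independent of all nodes. By \eqref{eq:mom}, the markets of each length have total expected revenue $\tau/2$. Hence $\RB\ge d\tau/2\ge d^2/4$.
\end{proof}

To bound $\RD$, we define virtual values that depend on the types in earlier markets. Fix a market $a$, the states of its ancestors, and offsets $\beta$ for $a$. For $i\in I(a)$, let $\gamma_i$ and $\xi_i$ be the node and labels of the selected buyer at seat $i$. We say that seat $i$ \emph{points to} $\xi_i^{|a|}\oplus\beta_i$ in $a$. It is \emph{alive at $a$} if two conditions hold:
\begin{enumerate}[(i)]
\item $\gamma_i$ is a prefix of the position of the market containing seat $i$;
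\item in every ancestor $a'$ of $a$ with $i\in I(a')$, seat $i$ points to $z_{a'}$.
\end{enumerate}

We define \emph{targets} and \emph{weights} by induction on $|a|$. The weight of a seat in $I(a)$ is the weight of its selected buyer. The target $z^*$ is an element of $G$ to which the largest total weight of alive seats points, with ties broken in a fixed way. A buyer in $a$ who specifies these ancestor states and offsets has weight
\[
\psi=\begin{cases}0&\text{if his node $\gamma$ is a nonempty prefix of $z^*$,}\\ \omega(\gamma)&\text{otherwise.}\end{cases}
\]
His \emph{virtual value} is $K^{-|a|-1}\psi$. His target depends only on the types of other buyers.

\begin{lemma}\label{lem:vv}
The expected revenue of a dominant-strategy auction is at most the expected total virtual value of its winners.
\end{lemma}
\begin{proof}
Fix a buyer, his labels, and the types of the others. This fixes his target $z^*$. If his node is not a prefix of $z^*$, his virtual value equals his value, and the participation constraint bounds his payment.

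Now consider the prefixes of $z^*$. For the prefix of length $\ell$, let $p_\ell$, $v_\ell$, $Q_\ell$ and $U_\ell$ be its probability, value, winning probability and payoff. The bundles increase with $\ell$, and $v_{\ell-1}=2v_\ell$. Hence $U_{\ell-1}\ge U_\ell+v_\ell Q_\ell$ and $U_d\ge0$. Since $\sum_{k<\ell}p_k=p_\ell$ for $\ell\ge1$,
\[
\sum_{k=0}^dp_kU_k\ge\sum_{\ell=1}^dp_\ell v_\ell Q_\ell .
\]
These types therefore pay a total of $\sum_\ell p_\ell(v_\ell Q_\ell-U_\ell)\le p_0v_0Q_0$. This is their contribution to the virtual value of the winners.
\end{proof}

Put $\epsilon_g=V^0_g+(V_g-\tau)^+$. Let $\epsilon^*_a$ be the maximum of $K^{-1}\sum_{k=1}^K\epsilon_{ak}$ over all states of $a$ and its ancestors.

\begin{lemma}\label{lem:path}
At every type profile, every feasible set of winners has total virtual value at most
\[
3\tau+\sum_aK^{-|a|}\epsilon^*_a .
\]
\end{lemma}
\begin{proof}
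Fix an assignment of the bits that meets the demands of the winners. It determines all the states. Every winner is selected, and his node is a prefix of the position of his market.

A string of length $d$ defines a \emph{path}, with markets $a_0,\dots,a_{d-1}$ given by its prefixes of lengths $0,\dots,d-1$ and groups $g_0,\dots,g_{d-1}$ given by its prefixes of lengths $1,\dots,d$. A group of market $a$ lies on a fraction $K^{-|a|-1}$ of the paths. So the total virtual value is the average, over paths, of the total weight of the winners in $g_0,\dots,g_{d-1}$.

Fix a path, and let $A_c$ be the total weight of the seats alive at $a_c$. Then $A_0=0$. The seats alive at $a_{c+1}$ are of two kinds: those alive at $a_c$ that point to $z_{a_c}$, and those of $g_c$ whose node is a prefix of $z_{a_c}$.

If $z_{a_c}$ is the target, the second kind has weight $V^0_{g_c}$, and so $A_{c+1}\le A_c+\epsilon_{g_c}$. If it is not the target, at most half of the alive weight points to it, and so
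\[
A_{c+1}\le A_c/2+V_{g_c}\le A_c/2+\tau+\epsilon_{g_c}.
\]
By induction, $A_c\le2\tau+\sum_{c'<c}\epsilon_{g_{c'}}$.

If the path has a winner, let $g_c$ be its last group containing one. That winner demands $\rho_{a',i}\oplus\beta_{a',i}=z_{a'}$ for every ancestor $a'$ of $a_c$ and every $i\in I(a')$. A winner at a seat $i$ of an earlier group demands that $\rho_{a',i}$ equal his label. So every earlier winner on the path is alive at $a_c$. The winners on the path thus have total weight at most
\[
A_c+V_{g_c}\le3\tau+\sum_{c'=0}^{d-1}\epsilon_{g_{c'}}.
\]
Averaging over the paths proves the lemma.
\end{proof}

For fixed states, $\epsilon_{a1},\dots,\epsilon_{aK}$ are independent. By \eqref{eq:mom}, they lie in $[0,2\cdot4^d]$ and have mean at most $2$. By Hoeffding's lemma, their average is sub-Gaussian with variance factor $D/K$. The maximum of $M$ centered sub-Gaussian variables with variance factor $s^2$ has mean at most $\sqrt{2s^2\ln M}$ \cite{BLM}. Taking $M=2^{d^3D}$ gives
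\[
\E\epsilon^*_a\le2+\sqrt{2(D/K)\,d^3D\ln2}\le3 .
\]
Since $\sum_aK^{-|a|}=d$, Lemmas~\ref{lem:vv} and~\ref{lem:path} yield $\RD\le3\tau+3d\le8d$. This proves Proposition~\ref{prop:lower}.

\end{document}
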